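# A Short Stability Proof for Model-Based Nonlinear Periodic Event-Triggered Control with Sampled-Data Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the stability and performance theorem of Hertneck, Linsenmayer and Allgöwer for model-based periodic event-triggered control (PETC) of nonlinear systems. We keep their trigger mechanism and their decrease, Lipschitz and growth assumptions on a sublevel set of a known Lyapunov function. A Taylor estimate and an induction show that, between two transmissions, the Lyapunov function stays below a straight line, which in turn stays below the prescribed performance curve. Asymptotic stability follows from this bound, without any stability theory for discontinuous dynamical systems. For initial states in the sublevel set, the same argument removes the time shift from the original performance guarantee and weakens the condition on the sampling period.

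## I. Introduction

When a feedback loop is closed over a network, one would like to transmit rarely and still certify how fast the state converges. Periodic event-triggered control (PETC) does this by testing, at equidistant sampling times, whether a transmission is needed [2]. A complementary technique lets the actuator bridge the gaps between transmissions with a model of the plant [3]. For linear systems, the two were combined in [4].

Hertneck, Linsenmayer and Allgöwer [1] designed a model-based PETC (MB-PETC) mechanism for nonlinear systems. Their main theorem guarantees local asymptotic stability and a chosen convergence speed, however inaccurate the prediction is. Its proof, the only one we know, rests on five auxiliary results. One is an estimate of the Lie derivative from [5]. Two more, a sampling period lemma and a comparison result, come from [6]. The last two are a non-monotonic Lyapunov theorem adapted from [7] and the construction of a Lyapunov function for plant and predictor together.

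In this paper, we prove the theorem without invoking any of these results. The trigger rule contains a straight line $\ell$ that starts from the value of the Lyapunov function $V$ at the latest transmission. We show that
$$V(x(t))\le \ell(t)\le S(t)$$
until the next transmission, where $S$ is the performance curve. All claims follow from this chain. Under the assumptions of [1], it also gives the performance bound without a time shift and under a weaker condition on the sampling period. Beyond calculus, we use only two textbook facts, both for the existence and uniqueness of solutions.

The individual ideas have precedents. Keeping a Lyapunov function below a decreasing threshold, without asking for monotonicity, is the approach of [8], [9], and the use of $S$ as a barrier is due to [10]. The line $\ell$ appears in [1], [6], and the inequality $\ell\le S$ is essentially [6, Proposition 3], which we reprove. Bounding inter-sample behavior by a second-order Taylor estimate and its chord is used for barrier functions in [11, Theorem 3]. Our contribution is to show that such an estimate holds with the constants of [1] and that it makes the non-monotonic stability analysis unnecessary.

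Section II describes the closed loop and the objective. Section III states the estimate for one sampling period. Section IV contains the theorem and a comparison with the original proof, and Section V concludes. The two proofs are written out in the appendix.

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. We write $V'$ for the gradient of $V$ as a row vector, and $\mathcal L_fV(x,u):=V'(x)f(x,u)$. The $j$-th iterate of a map $g$ is $[g]_j$, where $[g]_0$ is the identity.

## II. Setup

This section recalls the setting of [1]. We write $V,L_1,L_2,M,\mu$ for the quantities called $V_\gamma,L_{1,c},L_{2,c},M_{\max,c},\mu_c$ there.

### A. Control System

Plant and controller are
$$\dot x=f(x,u),\qquad u=\kappa(\hat x),\qquad x(0)=x_0, \tag{1}$$
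with $f:\mathbb R^{n}\times\mathbb R^{n_u}\to\mathbb R^{n}$ and $\kappa:\mathbb R^{n}\to\mathbb R^{n_u}$. Let $h>0$ be the sampling period. The prediction $\hat x$ is constant on each interval $[kh,(k+1)h)$, $k\in\mathbb N_0$, with
$$\hat x(kh)=\begin{cases}x(kh)&\text{if the state is transmitted at } kh,\\ f_p\big(\hat x((k-1)h)\big)&\text{otherwise.}\end{cases} \tag{2}$$
The state is always transmitted at $t=0$. The prediction function $f_p:\mathbb R^n\to\mathbb R^n$ satisfies $f_p(0)=0$. It is continuously differentiable in [1], but we need only continuity at the origin.

Solutions are understood in the classical sense: $x$ is continuous and satisfies (1) on each $[kh,(k+1)h)$, with a right derivative at $kh$.

### B. PETC Triggering Strategy

The sensor runs a copy of (2), so it knows which input the actuator will apply if nothing is sent. Its decision, specified in Section IV, uses a continuous, positive definite function $V:\mathbb R^n\to\mathbb R$. Fix $c>0$ and let $\mathcal X_c:=\{x: V(x)\le c\}$.

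**Assumption 1.** There are $\alpha_1,\alpha_2,\gamma\in\mathcal K$ such that, at every $x\in\mathcal X_c$, the function $V$ is differentiable and
$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|), \tag{3}$$
$$\mathcal L_fV(x,\kappa(x))\le-\gamma(V(x)). \tag{4}$$

### C. Convergence Criterion and Control Objective

For $\sigma\in(0,1)$, the performance curve $S\ge 0$ is the solution of
$$\dot S=-\sigma\gamma(S),\qquad S(0)=V(x_0). \tag{5}$$
It is nonincreasing. It tends to $0$, because a positive limit would keep $\dot S$ below a negative constant. The convergence criterion of [1] is
$$V(x(t+h))\le S(t)\qquad\text{for all } t>0. \tag{6}$$

The objective is to establish (6) for all $x_0\in\mathcal X_c$, together with *asymptotic stability with region of attraction $\mathcal X_c$*. For the closed-loop state $\xi=(x,\hat x)$, the latter means that $\sup_{t\ge0}\|\xi(t)\|\to0$ as $x_0\to0$, and that $\xi(t)\to0$ as $t\to\infty$ for every $x_0\in\mathcal X_c$.

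## III. PETC Preliminaries

We first list the remaining assumptions and then state the only lemma that we need.

### A. Assumptions and Constants from [1]

The following assumptions originate in [5]. Abbreviate
$$R(x,u):=\|V'(x)\|\,\|f(x,u)\|+\|f(x,u)\|^2 .$$

**Assumption 2.** There is a constant $L_1$ with $\|f(x,\kappa(z))-f(y,\kappa(z))\|\le L_1\|x-y\|$ for all $x,y,z\in\mathcal X_c$.

**Assumption 3.** There is a constant $L_2$ with $\|V'(x)-V'(y)\|\le L_2\|x-y\|$ for all $x,y\in\mathcal X_c$.

**Assumption 4.** There is a constant $M$ with
$$R(x,\kappa(x))\le M\,|\mathcal L_fV(x,\kappa(x))|\qquad\text{for all }x\in\mathcal X_c. \tag{7}$$

With
$$\mu:=\sqrt e\,\max\{L_1,\;L_2(1+\sqrt e\,L_1)\}, \tag{8}$$
the sampling periods admitted in [1] are those with
$$h\le h_{\sigma\text{-MASP}}:=\min\left\{\left(\frac{3(1-\sigma)}{2\mu M}\right)^{2},\ \frac1{1+2L_1}\right\}. \tag{9}$$

### B. A Bound for One Sampling Period

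Under a constant input, a convex parabola bounds the Lyapunov function. The lemma also settles existence of the solution and invariance of $\mathcal X_c$, including for initial states on the boundary.

**Lemma 1.** *Let Assumptions 1–3 hold and let $(1+2L_1)h\le1$. For $y,z\in\mathcal X_c$ and $u=\kappa(z)$, define*
$$q(t):=V(y)+t\,\mathcal L_fV(y,u)+\tfrac23\mu\,t^2R(y,u). \tag{10}$$
*If $q(h)<c$, then $\dot x=f(x,u)$, $x(0)=y$, has a unique solution on $[0,h]$. This solution stays in $\mathcal X_c$ and satisfies $V(x(t))\le q(t)$ on $[0,h]$.*

*Proof.* See Appendix A.

## IV. Model-Based PETC

We now state the trigger mechanism and its guarantees, and then compare the two proofs.

### A. Model-Based Triggering Mechanism

The following is [1, Algorithm 1], phrased in terms of when a transmission is skipped.

> **Algorithm 1.** Transmit at $t=0$. At each time $kh$ with $k\ge1$:
>
> 1. Let $ih$ be the latest earlier transmission time, and set $v=V(x(ih))$.
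> 2. Set $y=x(kh)$, $z=f_p(\hat x((k-1)h))$ and $u=\kappa(z)$.
> 3. Skip the transmission if $k-i\le\nu$, $V(z)\le c$ and
> $$V(y)+h\,\mathcal L_fV(y,u)+\tfrac23\mu\,h^{3/2}R(y,u)<v-(k-i+1)h\,\sigma\gamma(v). \tag{11}$$
> 4. Otherwise, transmit $x(kh)$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\sigma\in(0,1)$ and $\nu\in\mathbb N$, and let $f_p$ be continuous at $0$ with $f_p(0)=0$. Suppose that transmissions are scheduled by Algorithm 1 and that*
$$(1+2L_1)h\le1,\qquad \tfrac23\mu Mh\le1-\sigma. \tag{12}$$
*Then, for every $x_0\in\mathcal X_c$, the closed loop (1), (2) has a unique solution on $[0,\infty)$, and*
$$V(x(t))\le S(t)\qquad\text{for all }t\ge0. \tag{13}$$
*Moreover, $\xi=0$ is asymptotically stable with region of attraction $\mathcal X_c$.*

*Proof.* See Appendix B.

**Remark 1.** Theorem 1 contains [1, Theorem 1] in full. Indeed, (9) says that $(1+2L_1)h\le1$ and $\frac23\mu M\sqrt h\le1-\sigma$. The first inequality gives $h\le1$, so $h\le\sqrt h$ and (12) holds. Criterion (6) follows from (13), since $V(x(t+h))\le S(t+h)\le S(t)$.

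**Remark 2.** The hypotheses on $f_p$ serve only to control $\hat x$ in the last step of the proof. The bound (13) holds for an arbitrary map $f_p$.

### B. Comparison to the Original Proof

The proof in [1] also bounds $V$ by a convex function on each sampling interval without a transmission. It then replaces that function by the larger of its two endpoint values, which discards the decrease within the interval. Boundedness between transmissions, decrease from one transmission to the next, and the shifted criterion (6) are then verified separately.

We compare the convex bound with the line $\ell$ instead. This takes the same two endpoint checks, but it yields all three properties as one inequality. Since that inequality already forces $x$ to be small and to converge, no Lyapunov function for $\xi$ is required. The table shows what becomes of each auxiliary result.

| Result in [1] | Counterpart here |
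|---|---|
| Corollary 1 (Lie derivative estimate, quoted from [5]) | Direct estimate in Appendix A |
| Lemma 1 (sampling period, quoted from [6]) | The single line (15) |
| Proposition 1 (comparison, quoted from [6]) | A sign check in Step 2 of Appendix B |
| Proposition 2 (non-monotonic Lyapunov theorem) | Not needed |
| Proposition 3 (Lyapunov function for $\xi$) | Not needed; continuity of $f_p$ at $0$ suffices |

The weaker condition (12) comes from the remainder in (10), which has order $t^2$ where that of [1] has order $t^{3/2}$. For the inverted pendulum, [1] reports the values $2.77\cdot10^{-5}$ and about $1/4.3$ for the two entries in (9). With these values, (12) admits sampling periods up to about $5.26\cdot10^{-3}$, roughly 190 times longer.

## V. Conclusion

We have reproved the MB-PETC theorem of [1] by placing a straight line between the Lyapunov function and the performance curve. The condition on the sampling period keeps the Lyapunov function below this line for the first period after a transmission, and the trigger rule keeps it there afterwards. With the same mechanism and the same local assumptions, this yields asymptotic stability and the unshifted bound (13) for all sampling periods satisfying (12).

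## Appendix

### A. Proof for Lemma 1

Write $F=f(\cdot,u)$, $a=\|V'(y)\|$ and $b=\|F(y)\|$. Note that $h\le1$ and $L_1h\le\frac12$. Let $x$ be any solution with $x(0)=y$ on an interval $[0,T]$ with $0<T\le h$.

*(a) If $x$ stays in $\mathcal X_c$ on $[0,T]$, then $V(x(t))\le q(t)$ there.* Let $m=\max_{[0,T]}\|F(x(t))\|$. Then $\|x(t)-y\|\le mt$, so Assumption 2 gives $m\le b+L_1hm\le b+m/2$. Hence $\|x(t)-y\|\le2bt$. By Assumptions 2 and 3,
$$
\begin{aligned}
\frac{d}{dt}V(x)-\mathcal L_fV(y,u)&=V'(y)\big[F(x)-F(y)\big]+\big[V'(x)-V'(y)\big]F(x)\\
&\le 2L_1abt+2L_2bt\,(b+2L_1bt).
\end{aligned}
$$
Integrating and using $t\le1$, we obtain
$$V(x(t))\le V(y)+t\,\mathcal L_fV(y,u)+t^2\Big[L_1\,ab+L_2\big(1+\tfrac43L_1\big)\,b^2\Big].$$
Since $\sqrt e>\frac32$, both $L_1$ and $L_2(1+\frac43L_1)$ are at most $\frac23\mu$ by (8). As $ab+b^2=R(y,u)$, the right-hand side is at most $q(t)$.

*(b) The solution stays in $\mathcal X_c$.* The function $q$ is convex with $q(0)\le c$ and $q(h)<c$, so $q<c$ on $(0,h]$. Moreover, $V(x(t))<c$ for all small $t>0$. If $V(y)<c$, this holds by continuity. If $V(y)=c$, it holds because $q(h)<c$ forces the initial slope $\mathcal L_fV(y,u)$ to be negative.

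If $x$ left $\mathcal X_c$, there would thus be a first $t^*>0$ with $V(x(t^*))=c$. Part (a) on $[0,t^*]$ would then give $c\le q(t^*)<c$, a contradiction.

*(c) Existence and uniqueness.* A real-valued Lipschitz function on a subset of $\mathbb R^n$ has a Lipschitz extension to $\mathbb R^n$ [12]. Applied to each component, this gives a globally Lipschitz field $\tilde F$ that equals $F$ on $\mathcal X_c$. A globally Lipschitz field has exactly one solution on $[0,h]$ starting at $y$ [13, Theorem 3.2].

Parts (a) and (b) use only the values of $F$ on $\mathcal X_c$, so they also apply to $\tilde F$. The solutions of both equations starting at $y$ therefore stay in $\mathcal X_c$, where the equations coincide. Hence $\dot x=F(x)$ has the same unique solution. ∎

### B. Proof for Theorem 1

We use induction over the transmission times. Let $\tau=ih$ be a transmission time such that the solution exists uniquely up to $\tau$ and $v:=V(x(\tau))\le S(\tau)$. This holds for $\tau=0$. Define
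$$\ell(t):=v-(t-\tau)\,\sigma\gamma(v).$$
Since $v\le S(0)\le c$ and $\gamma(c)>0$, we have $\ell(t)<c$ for $t>\tau$. We show that the solution extends uniquely to the next transmission time $\tau^+$, and that
$$V(x(t))\le\ell(t)\le S(t)\qquad\text{for }\tau\le t\le\tau^+. \tag{14}$$

*Step 1: $V\le\ell$.* Let $k\ge i$ be such that the solution exists uniquely up to $kh$, no transmission occurs in $(\tau,kh]$, and $V(x(kh))\le\ell(kh)$. This is the case for $k=i$. Form $q$ as in (10) with $y=x(kh)\in\mathcal X_c$, $z=\hat x(kh)$ and $u=\kappa(z)$. Then $q(0)\le\ell(kh)$. We claim that $z\in\mathcal X_c$ and $q(h)\le\ell(kh+h)$.

- If $k=i$, then $z=y$, and $W:=\mathcal L_fV(y,u)\le-\gamma(v)\le 0$ by (4). Thus (7) and (12) give
$$q(h)\le v+hW\big(1-\tfrac23\mu Mh\big)\le v+h\sigma W\le\ell(\tau+h). \tag{15}$$
- If $k>i$, the transmission at $kh$ was skipped. Hence $V(z)\le c$, and (11) together with $h^2\le h^{3/2}$ gives $q(h)<\ell(kh+h)$.

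In particular $q(h)<c$, so Lemma 1 extends the solution uniquely to $(k+1)h$. Because $q$ is convex and $\ell$ is affine, the two endpoint inequalities give
$$V(x(kh+s))\le q(s)\le\ell(kh+s)\qquad\text{for }0\le s\le h.$$
Unless $(k+1)h$ is a transmission time, we repeat the argument with $k+1$. By the test $k-i\le\nu$, we reach a transmission time $\tau^+\le\tau+(\nu+1)h$.

*Step 2: $\ell\le S$.* The difference $\ell-S$ is nonpositive at $\tau$. At any later time where it is positive, we have $S<\ell\le v$, so its derivative $\sigma(\gamma(S)-\gamma(v))$ is negative. It therefore never becomes positive.

This proves (14), and taking $t=\tau^+$ completes the induction. Since $\tau^+\ge\tau+h$, the intervals $[\tau,\tau^+]$ cover $[0,\infty)$. So the solution exists uniquely for all times and satisfies (13).

*Step 3: Asymptotic stability.* By (13), the state stays in $\mathcal X_c$, and (3) gives
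$$\alpha_1(\|x(t)\|)\le S(t)\le\alpha_2(\|x_0\|).$$
Hence $\sup_t\|x(t)\|\to0$ as $x_0\to0$. Also $x(t)\to0$ as $t\to\infty$, because $S(t)\to0$.

If $\tau$ is the last transmission time in $[0,t]$, then $\tau>t-(\nu+1)h$ and $\hat x(t)=[f_p]_j(x(\tau))$ for some $j\in\{0,\dots,\nu\}$. These finitely many iterates vanish at $0$ and are continuous there. Both limits therefore carry over from $x$ to $\hat x$, and so to $\xi$. ∎
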